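\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EU}{\mathbb{E}_{\mathrm{U}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PU}{\mathbb{P}_{\mathrm{U}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
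\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{One-Layer Transformer Provably Learns Multiclass\\
One-Nearest Neighbor from Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Athreya and Wang showed that a one-layer transformer learns the multiclass
one-nearest-neighbor rule in context, with square error $O(1/\log t)$ after $t$
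steps of population gradient descent. Their proof needs uniform data and a
diagonal initialization. We remove both hypotheses. For every training law with
a positive continuous density, and from every initialization, constant-step
stochastic gradient descent almost surely attains square error
$O(t^{-1/3}\log t)$, and the exponent is exact. This holds for the unmodified
model under the log loss, with any step size. It holds for the square and
cross-entropy losses, with small step sizes, when the query is masked and the
label weights are kept in a ball of arbitrary radius. Sampling noise is
essential: in this generality, population gradient descent can fail.
\end{abstract}

\section{Introduction}

A trained transformer can classify a query using labeled examples in its
prompt. The one-nearest-neighbor (1-NN) rule is a basic test case for how
training produces this ability. One attention layer can approximate the rule,
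but the objective is nonconvex and its infimum lies at infinity.

\citet{li2024} proved that gradient descent learns the rule for binary labels.
\citet[Theorem~1]{athreya2026} treated $K$ classes with an argmax head and
bounded the square loss by $O(\poly(N,d)/\log t)$, for context length $N$ and
dimension $d$. Both proofs rest on symmetry. With uniform inputs, uninformative
labels, exact gradients and a diagonal initialization, only two scalars move.
\citet{athreya2026} ask for a theory without the special initialization, and
for one that covers the cross-entropy and squentropy losses.

In this work, we prove a global convergence theorem that uses no symmetry of
the training law. It concerns minibatch stochastic gradient descent (SGD), the
algorithm in the experiments of both papers. The initialization is arbitrary,
in size as well as direction. The inputs may be non-uniform and dependent, and
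the labels may be imbalanced and depend on the inputs. Almost surely, the square
error of the last iterate eventually lies between constant multiples of
$t^{-1/3}$ and $t^{-1/3}\log t$ (Theorem~\ref{thm:main}). For the log loss the
model is exactly that of \citet{athreya2026}. For their losses we mask the query
and bound the label weights (Assumption~\ref{ass:regime}). The corresponding
statement for population gradient descent is false
(Proposition~\ref{prop:gd}).

\section{Related works}

\subsection{Nearest neighbors in context}
We take the model from \citet{li2024} and \citet{athreya2026}.
More recently, \citet{wu2026} obtained $k$-nearest-neighbor prediction with
chain-of-thought. Their training theorem concerns one retrieval step and shows
that the population loss tends to zero. It starts from the zero matrix, assumes
uniform inputs, and again reduces to two scalars. The log loss used below is the
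usual objective for soft nearest-neighbor classifiers
\citep{goldberger2004,vinyals2016}.

\subsection{Power laws for softmax training}
The exponent $1/3$ is known in other softmax models. \citet{liu2026} derive it
for a student aligned with its teacher. \citet{kuhn2026} derive it for online
SGD on a linear softmax classifier with Gaussian inputs, in the
infinite-dimensional limit. In their analysis only examples near a decision
boundary matter, and the aligned part of the weights grows while the rest stays
at a noise floor. Our late-time estimates follow this picture. \citet{le2026}
prove a power law for a two-parameter attention model by trapping the diverging
trajectory in a suitable region. Our main task is to reach such a region from an
arbitrary point of a nonconvex landscape.

\subsection{SGD with a constant step size}
Constant-step SGD converges for linear classifiers on finite separable data
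\citep{nacson2019}, and \citet{ghosh2023} analyze it for an autoencoder using
random walks. For attention on finite data, gradient descent need not converge
globally \citep{tarzanagh2023}. We combine a drift condition with a
controllability argument, as is standard for Markov chains \citep{meyn2009}. The
controllability step adapts the perceptron argument \citep{novikoff1962}.

\section{Setup and assumptions}

Fix $d\ge4$, $N\ge3$ and $K\ge2$. Matrix norms are Frobenius norms, and
$y_\pm=\max\{\pm y,0\}$.

\subsection{Problem Setup}
A prompt $Z$ consists of a query $\bx\in\mathcal S^{d-1}$ and examples
$(\bx_j,c_j)\in\mathcal S^{d-1}\times[K]$, $j\in[N]$. The target is $c_{i^*}$,
where $\bx_{i^*}$ is the input closest to $\bx$.

\paragraph{Prompt embedding.}
Class $c$ has the simplex code $\bu_c=\be_c-\ind_K/K$ \citep{mroueh2012}. We give
the query the index $0$, so the tokens are $\bh_0=[\bx;\mathbf 0_K;1]$ and
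$\bh_j=[\bx_j;\bu_{c_j};0]$.

\paragraph{Model.}
For $\W\in\R^{(d+K+1)\times(d+K+1)}$, the scores, attention weights, output and
predicted class are
\[
s_j=\bh_j^\top\W\bh_0,\qquad
q_j=\frac{e^{s_j}}{\sum_{l=0}^Ne^{s_l}},\qquad
\bell=\sum_{j=1}^Nq_j\bu_{c_j},\qquad
\hat c_{\W}=\argmax_k\,[\bell]_k .
\]
Partition $\W$ into $3\times3$ blocks like the tokens, and put
\[
\bv(\bx)=\W_{11}\bx+\W_{13},\qquad
\bb(\bx)=\W_{21}\bx+\W_{23},\qquad
g(\bx)=\W_{31}\bx+\W_{33}.
\]
Then $s_j=\ip{\bx_j}{\bv(\bx)}+\ip{\bu_{c_j}}{\bb(\bx)}$ for $j\ge1$, and
$s_0=\ip{\bx}{\bv(\bx)}+g(\bx)$. We call $(\W_{21},\W_{23})$ the \emph{label
block}. In the \emph{masked} model the query does not attend to itself, so
$q_0=0$, and by convention $g\equiv-\infty$. This is the limit $\sigma=\infty$ of
the initialization $\W_{33}=-\sigma$ in \citet{athreya2026}.

Some coordinates do not affect the output and receive no gradient: the middle
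block column, the component of the label block along $\ind_K$, and the last row
in the masked model. We set them to zero throughout.

\subsection{Assumptions on training}
Let $\PU$ be the law under which all inputs and labels are independent and
uniform. This is the training law of \citet{athreya2026}.

\begin{assumption}[Training distribution]\label{ass:data}
The law $P^{\mathrm{train}}$ of $Z$ has a continuous, strictly positive density
$f$ with respect to $\PU$.
\end{assumption}

Expectations over a prompt are under $P^{\mathrm{train}}$, unless written $\EU$.
Whatever loss is used for training, we measure performance by the square error
\[
L(\W)=\tfrac12\,\E\norm{\bell-\bu_{c_{i^*}}}^2 .
\]

\paragraph{Training.}
Given a loss $\phi$, a step size $\eta$ and a batch size $B\ge1$, we draw
independent prompts $Z_{t,i}\sim P^{\mathrm{train}}$ and iterate
\begin{equation}\label{eq:sgd}
\W^{t+1}=\Pi\Big(\W^t-\frac\eta B\sum_{i=1}^B\nabla\phi(\W^t;Z_{t,i})\Big).
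\end{equation}
Let $p=\sum_{j\ge1:\,c_j=c_{i^*}}q_j$ be the attention mass on the correct
class. The \emph{log loss} is $\phi=-\log p$. A loss $\phi=\psi_{c_{i^*}}(\bell)$
is \emph{admissible} if each $\psi_c$ is $C^2$, is strictly convex on the simplex
$\operatorname{conv}\{\bu_1,\dots,\bu_K\}$, and is minimized on it at $\bu_c$.

\begin{assumption}[Training regime]\label{ass:regime}
One of the following holds.
\begin{enumerate}
\item[(A)] The loss is the log loss, the model is unmasked, $\Pi$ is the
identity, and $\eta>0$ is arbitrary.
\item[(B)] The loss is admissible, the model is masked, $\Pi$ projects the label
block onto the centered ball of an arbitrary radius $M>0$, and
$0<\eta\le\eta_0$. The constant $\eta_0>0$, fixed in Appendix~\ref{app:return},
depends only on $N,d,K,f$ and the loss.
\end{enumerate}
\end{assumption}

\begin{remark}
The square loss is admissible. So are the cross entropy
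$\psi_c=-[\bell]_c+\log\sum_ke^{[\bell]_k}$ and convex combinations of the two.
For $K\ge3$, so is squentropy \citep{hui2023}, which adds
$\frac1{K-1}\sum_{k\ne c}[\bell]_k^2$ to the cross entropy. Indeed, all are
strictly convex on $\ind_K^\perp$. The derivative at $\bu_c$ along
$\bu_{c'}-\bu_c$ is $\frac K{e+K-1}$ for cross entropy and
$\frac K{e+K-1}-\frac2{K(K-1)}$ for squentropy, and the latter is positive when
$K\ge3$.
\end{remark}

\section{Main results}

We state the results here and prove them in the appendix. Let
$\bJ=\diag\{\mathbf I_d,\mathbf 0_{K\times K},0\}$, and let $\bT$ be $\W$ with its
last row set to zero. Decompose it orthogonally as
\[
\bT=\xi\bJ+\bE,\qquad \xi=\tr(\W_{11})/d .
\]
The term $\xi\bJ$ scores examples by their closeness to the query, and $\bE$
collects everything that can distort this ranking. In the earlier analyses
symmetry forces $\bE=0$. To track the attention of the query to itself, put
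$\alpha=N(d-1)/2$ and, for $\xi>0$,
\begin{equation}\label{eq:X}
\begin{gathered}
\chi(\bx)=\min\{1,(2+g(\bx)/\xi)_+\},\qquad \pi(\xi,g)=\EU\,\chi^\alpha,\\
X(g)=\sup\{\xi>0:\xi^{3/2}\pi(\xi,g)\le1\}.
\end{gathered}
\end{equation}
We will see that self-attention is negligible for $\xi\le X(g)$ when $\bE$ is
small. In the masked model $X=\infty$.

Two lemmas replace the reduction to two scalars. The first says that SGD keeps
returning to a tube around the ray spanned by $\bJ$. The reason is that large
misaligned weights make confident mistakes, and the gradient then shrinks them.

\begin{lemma}[Return]\label{lem:return}
Under Assumptions~\ref{ass:data} and~\ref{ass:regime} there is $R$ such that,
from every $\W^0$, the iterates almost surely visit
\[
\cT=\big\{\norm\bE\le R,\ -R\le\xi\le\max\{R,X(g)\}\big\}
\]
infinitely often.
\end{lemma}

The second says that sampling noise can carry the iterates arbitrarily far along
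the ray, whatever local minima lie in between.

\begin{lemma}[Steering]\label{lem:steer}
Run \eqref{eq:sgd} in the masked model, with $\phi,\Pi,\eta$ as in either regime.
There is $R'$ with the following property. For every compact set $\mathcal K$
and every $\Xi$, there are $n$ and $\delta>0$ such that, from each
$\bT\in\mathcal K$, the iterates enter $\{\norm\bE<R',\ \xi>\Xi\}$ within $n$
steps with probability at least $\delta$.
\end{lemma}

Far along the ray, the iterates stay close to it forever with probability at
least $1/2$ (Lemma~\ref{lem:capture}). A zero--one law then gives the main
theorem.

\begin{theorem}[Global convergence]\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:regime} there is a constant $C$
such that, for every initialization $\W^0$, almost surely, for all sufficiently
large $t$,
\[
\frac1{C\,t^{1/3}}\le L(\W^t)\le\frac{C\log t}{t^{1/3}},\qquad
\frac{t^{1/3}}C\le\xi_t\le C\,t^{1/3},\qquad
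\norm{\bE_t}\le C\log t .
\]
The constant depends on $N,d,K,f$ and the training regime, but not on $\W^0$.
\end{theorem}

In particular $\bT_t/\xi_t\to\bJ$. The diagonal structure of these blocks, which
earlier work imposed at initialization, is produced by training even when the
data have no symmetry. Exact gradients do not have this property.

\begin{proposition}[Noise is necessary]\label{prop:gd}
Take the log loss or any admissible loss, with or without the mask and the
projection. There are a law satisfying Assumption~\ref{ass:data} and a nonempty
open set of initializations from which population gradient descent, with any
sufficiently small step size, satisfies $\inf_tL(\W^t)>0$.
\end{proposition}

\subsection{Distribution Shift and the Argmax Head}
Following \citet{li2024}, let $A_\delta$ be the set of prompts in which
$\norm{\bx_j-\bx}^2\ge\norm{\bx_{i^*}-\bx}^2+\delta$ whenever $c_j\ne c_{i^*}$.

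\begin{corollary}[Argmax classification]\label{cor:argmax}
In the setting of Theorem~\ref{thm:main} there is $C$ such that the following
holds almost surely for all large $t$. For every context length $N'$ and every
law $P^{\mathrm{test}}$ on prompts of that length,
\[
P^{\mathrm{test}}(\hat c_{\W^t}\ne c_{i^*})\le P^{\mathrm{test}}(A_{\delta_t}^c),
\qquad \delta_t=C\,t^{-1/3}\log(N't).
\]
Under $P^{\mathrm{train}}$ this probability is $O(t^{-1/3}\log t)$.
\end{corollary}

For comparison, \citet[Corollary~1]{athreya2026} certify exact classification
for margins of order $1/\log t$.

\section{Discussion, Limitations, and Future Work}

Learning the 1-NN rule requires neither a special initialization nor a symmetric
training law, and the rate has the same exponent for all the losses considered.

The theorem is asymptotic. We do not bound the random time at which the rate
sets in, and it may be very long, since the proof waits for rare sequences of
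prompts. We do not track the dependence of $C$ on $N$, $d$ and $K$. A factor
$\log t$ separates the upper and lower bounds.

For the square loss we need the mask and the bound on the label block. They
exclude regions where the query token or one class takes almost all the
attention regardless of the inputs, so that a bounded loss is nearly flat. We do
not know whether SGD on the square loss always leaves these regions. Thus
Theorem~\ref{thm:main} does not formally contain the theorem of
\citet{athreya2026}, which concerns exact gradients and a finite mask. Trainable
value matrices and multiple heads also remain open.

\begin{thebibliography}{99}\small
\bibitem[Athreya and Wang(2026)]{athreya2026}
S.~Athreya and Y.~Wang. One-layer transformer provably learns multiclass
one-nearest neighbor in context. arXiv:2609.01311, 2026.
\bibitem[Durrett(2019)]{durrett2019}
R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press,
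5th edition, 2019.
\bibitem[Ghosh et~al.(2023)]{ghosh2023}
N.~Ghosh, S.~Frei, W.~Ha, and B.~Yu. The effect of SGD batch size on autoencoder
learning: Sparsity, sharpness, and feature learning. arXiv:2308.03215, 2023.
\bibitem[Goldberger et~al.(2004)]{goldberger2004}
J.~Goldberger, S.~Roweis, G.~Hinton, and R.~Salakhutdinov. Neighbourhood
components analysis. \emph{NeurIPS}, 2004.
\bibitem[Hui et~al.(2023)]{hui2023}
L.~Hui, M.~Belkin, and S.~Wright. Cut your losses with squentropy. \emph{ICML},
2023.
\bibitem[K\"uhn et~al.(2026)]{kuhn2026}
M.~K\"uhn, Y.~Thelge, and B.~Rosenow. A boundary-layer mechanism for one-third
scaling in online softmax classification. arXiv:2605.22341, 2026.
\bibitem[Le et~al.(2026)]{le2026}
H.~H. Le, J.~Lok, A.~Nitanda, and Y.~S. Tan. Learning decision-stump thresholds
in context: Dynamics of softmax attention. arXiv:2610.07074, 2026.
\bibitem[Li et~al.(2024)]{li2024}
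Z.~Li, Y.~Cao, C.~Gao, Y.~He, H.~Liu, J.~M. Klusowski, J.~Fan, and M.~Wang.
One-layer transformer provably learns one-nearest neighbor in context.
\emph{NeurIPS}, 2024.
\bibitem[Liu et~al.(2026)]{liu2026}
Y.~Liu, Z.~Liu, C.~Pehlevan, and J.~Gore. Universal one-third time scaling in
learning peaked distributions. arXiv:2602.03685, 2026.
\bibitem[Meyn and Tweedie(2009)]{meyn2009}
S.~Meyn and R.~Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge
University Press, 2nd edition, 2009.
\bibitem[Mroueh et~al.(2012)]{mroueh2012}
Y.~Mroueh, T.~Poggio, L.~Rosasco, and J.-J. Slotine. Multiclass learning with
simplex coding. \emph{NeurIPS}, 2012.
\bibitem[Nacson et~al.(2019)]{nacson2019}
M.~S. Nacson, N.~Srebro, and D.~Soudry. Stochastic gradient descent on separable
data: Exact convergence with a fixed learning rate. \emph{AISTATS}, 2019.
\bibitem[Novikoff(1962)]{novikoff1962}
A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the
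Mathematical Theory of Automata}, 1962.
\bibitem[Tarzanagh et~al.(2023)]{tarzanagh2023}
D.~A. Tarzanagh, Y.~Li, X.~Zhang, and S.~Oymak. Max-margin token selection in
attention mechanism. arXiv:2306.13596, 2023.
\bibitem[Vinyals et~al.(2016)]{vinyals2016}
O.~Vinyals, C.~Blundell, T.~Lillicrap, K.~Kavukcuoglu, and D.~Wierstra. Matching
networks for one shot learning. \emph{NeurIPS}, 2016.
\bibitem[Wu and Cao(2026)]{wu2026}
L.~Wu and Y.~Cao. One-layer transformers provably learn in-context K-nearest
neighbor prediction with chain-of-thought. arXiv:2610.16798, 2026.
\end{thebibliography}

\appendix
\section{Proof of the Convergence Theorem}

The constant $C$ and the constants in $\lesssim,\gtrsim,\asymp$ may depend on
$N,d,K,f$ and the training regime, but never on $\W$ or $t$. Since $f\asymp1$,
nonnegative quantities have comparable expectations under $P^{\mathrm{train}}$
and $\PU$. A bar denotes a minibatch average, and $\E_t$ conditions on the
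history up to $\W^t$.

We use two martingale facts \citep[Chapter~4]{durrett2019}. A nonnegative
supermartingale $(M_t)$ converges almost surely and satisfies
$\PP(\sup_tM_t\ge y)\le\E M_0/y$. For an event $\mathcal E$ determined by the
iterates, $\E_t\ind_{\mathcal E}\to\ind_{\mathcal E}$ almost surely (L\'evy's
zero--one law).

\subsection{Gradient Bounds}

Put $\tau_j=\ip{\bx_j}{\bx}$ and $\tau_0=1$. Unless stated otherwise, number the
examples so that $\tau_1\ge\dots\ge\tau_N$, and hence $i^*=1$. Let
$\Delta_j=\tau_1-\tau_j$ for $j\ge1$, and $\rho=1+\norm\bE$. A coordinate of a
uniform point on the sphere has the bounded continuous density
$\varrho(y)\propto(1-y^2)_+^{(d-3)/2}$. A union bound therefore gives
\begin{equation}\label{eq:gaps}
\PP(\Delta_2\le y)\lesssim y,\qquad \PP(\Delta_3\le y)\lesssim y^2 .
\end{equation}
Since $\norm{\bh_j}\le\sqrt2$,
\begin{equation}\label{eq:scores}
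s_j=\xi\tau_j+\bh_j^\top\bE\bh_0+\ind\{j=0\}\,g(\bx),\qquad
|\bh_j^\top\bE\bh_0|\le2\norm\bE .
\end{equation}
The triangle inequality and $\ip{\bu_{c_1}-\bell}{\bu_{c_1}}\ge\frac{K-1}K(1-p)$
give
\begin{equation}\label{eq:p}
\tfrac12(1-p)\le\norm{\bell-\bu_{c_1}}\le2(1-p).
\end{equation}

Let $r_j=\partial\phi/\partial s_j$, and let $q^+$ be the softmax restricted to
the examples with label $c_1$. Then
\[
r_j=q_j-q_j^+\quad\text{for the log loss},\qquad
r_j=q_j\ip{\nabla\psi_{c_1}(\bell)}{\bu_{c_j}-\bell}\quad(j\ge1)\text{ in (B)}.
\]
In both regimes $r_0=q_0$, $\sum_jr_j=0$, and
$|r_j|\lesssim\min\{1,e^{s_j-s_1}\}$ for $j\ne1$. The gradient
$\bG=\nabla\phi=\sum_jr_j\bh_j\bh_0^\top$ is bounded and Lipschitz in $\W$,
uniformly in $Z$. Taking the trace of its first block gives
\begin{equation}\label{eq:xi}
\xi_{t+1}-\xi_t=\frac\eta d(\bar D_t-\bar Q_t),\qquad
D=\sum_{j\ge2}r_j\Delta_j,\qquad Q=q_0(1-\tau_1)\in[0,2q_0].
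\end{equation}
In (A), a training prompt with query $\bx$ lowers $g(\bx')$ by
\begin{equation}\label{eq:g}
\frac\eta B\,q_0\,\big(1+\ip{\bx}{\bx'}\big)\ge0 .
\end{equation}
So $g_t$ is pointwise nonincreasing in $t$. The function $\pi$ in \eqref{eq:X}
is continuous and nondecreasing in $\xi$ and in $g$. Hence $X(g_t)$ is
nondecreasing in $t$.

Define
\[
a=\sum_{i<j}e^{-|s_i-s_j|/2},\qquad
\Gamma=\max_js_j-\max_{j\ge1:\,c_j=c_1}s_j,\qquad
\mu(\bx)=\min\Big\{1,\frac1{\norm{\bv(\bx)}}\Big\},
\]
where the index $0$ is omitted in the masked model.

\begin{lemma}[Growth of the norm]\label{lem:norm}
\begin{enumerate}
\item[(i)] $\EU[a\mid\bx]\lesssim\mu(\bx)$. In particular $\E a\lesssim1/\xi$ if
$\xi>3\norm\bE$.
\item[(ii)] In (B), $\norm\bG^2+|\ip\bG\W|\lesssim a$, with a constant that
depends only on $N,K$ and the loss.
\item[(iii)] $\norm{\W^{t+1}}^2\le\norm{\W^t}^2+C_1\bar a_t$ for a constant
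$C_1$. In (A) one may subtract $\eta\bar\Gamma_t$ from the right side.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use the original numbering. Each pair contains an example. Given its label
and all other tokens, its score has density at most $C/\norm{\bv(\bx)}$. Also
$\norm{\bv(\bx)}\ge\xi-\sqrt2\norm\bE$.

(ii) Let $k$ have the top score. Then
$\bG=\sum_{j\ne k}r_j(\bh_j-\bh_k)\bh_0^\top$ and
$\ip\bG\W=\sum_{j\ne k}r_j(s_j-s_k)$, with $|r_j|\lesssim e^{s_j-s_k}$.

(iii) In (B) this follows from (ii), since $\Pi$ does not increase the norm. In
(A),
\[
\ip\bG\W=\sum_jq_js_j-\sum_jq_j^+s_j\ge\Gamma-Ca,\qquad
\norm\bG^2\lesssim1-p .
\]
If $\Gamma=0$ then $1-p\le a$. Otherwise $1\le e^{y/2}a+\Gamma/y$ for every
$y>0$. A large constant $y$ gives $\eta^2\norm\bG^2\le\eta\Gamma+Ca$. Now expand
$\norm{\W-\eta\bar\bG}^2$ and use convexity of the squared norm.
\end{proof}

\subsection{Near Ties}

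Write the score gap between the two nearest examples as
\[
m=s_1-s_2=\xi\Delta_2+\zeta,\qquad \zeta=(\bh_1-\bh_2)^\top\bE\bh_0 .
\]

\begin{lemma}[Near ties detect $\bE$]\label{lem:ties}
There is $\varepsilon_0>0$ such that, for every $\W$, the event
$F=\{c_2=\dots=c_N\ne c_1,\ \zeta\le-\varepsilon_0\norm\bE\}$ satisfies:
\begin{enumerate}
\item[(i)] $\PP(F,\ \Delta_2\le y)\gtrsim y$ for $0<y\le1$;
\item[(ii)] if $\xi\ge C\rho$, then $\PP(F,\ m\in I)\gtrsim|I|/\xi$ for every
interval $I\subseteq[-\varepsilon_0\norm\bE,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{tie} consists of a query $\bx^\circ$ and two examples $(\by,c)$,
$(\by',c')$ with $\by,\by'\perp\bx^\circ$ and $c\ne c'$. Exchanging the examples
flips the sign of $\zeta$. So the maximum of $-\zeta$ over ties is a seminorm of
$\bE$. Suppose it vanishes. Taking $\by'=\by$ shows that the label block is zero.
Taking $\by'=-\by$ then shows that $(\W_{11}-\xi\mathbf I)\bx+\W_{13}$ is
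parallel to $\bx$ for every unit $\bx$. Adding the values at $\pm\bx$ gives
$\W_{13}=0$. Then $\W_{11}-\xi\mathbf I$ is scalar and traceless, so $\bE=0$. The
seminorm is therefore a norm. Hence, for a constant $\varepsilon_0$, every $\bE$
has a tie with $\zeta\le-2\varepsilon_0\norm\bE$. Fix this tie.

Work under $\PU$ with the original numbering. Write
$\bx_j=\tau_j\bx+(1-\tau_j^2)^{1/2}\bz_j$ with $\bz_j\perp\bx$. Given $\bx$, all
the $\tau_j,\bz_j,c_j$ are independent. Say that example $j$ has \emph{type}
$(\by,c)$ if $|\tau_j|\le2\varepsilon_1$, $\norm{\bz_j-\by}\le3\varepsilon_1$ and
$c_j=c$. Choose the constant $\varepsilon_1<1/8$ so small that
\begin{equation}\label{eq:type}
(\bh_i-\bh_j)^\top\bE\bh_0\le-\varepsilon_0\norm\bE
\end{equation}
whenever $\norm{\bx-\bx^\circ}\le\varepsilon_1$, $i$ has type $(\by,c)$ and $j$ has
type $(\by',c')$.

Require that $\norm{\bx-\bx^\circ}\le\varepsilon_1$; that
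$\norm{\bz_1-\by}\le3\varepsilon_1$ and $c_1=c$; that example $2$ has type
$(\by',c')$ with $|\tau_2|\le\varepsilon_1$; and that $\tau_j\le-1/2$ and $c_j=c'$
for $j\ge3$. These conditions have probability $\gtrsim1$ and do not involve
$\tau_1$. Under them, $F$ holds for all
$\tau_1\in(\tau_2,\tau_2+\varepsilon_1]$, where $\varrho\gtrsim1$. This proves
(i). If $\xi\ge C\rho$, then on this interval $m$ is a $2\xi$-Lipschitz function
of $\tau_1$. It starts at or below $-\varepsilon_0\norm\bE$ and ends above $2$.
The preimage of $I$ thus has length at least $|I|/(2\xi)$, which proves (ii).
\end{proof}

\subsection{Evolution Near the Ray}

For a large constant $\xi_*$ define
\[
\cU=\{\xi\ge\xi_*,\ \ \rho\le\xi^{1/8},\ \ \xi\le X(g)+\xi^{1/8}\}.
\]
Put $\omega_0=\min\{1,e^{s_0-s_1}\}$, which is zero in (B).

\begin{lemma}[Self-attention]\label{lem:gate}
In (A), suppose $\xi\ge\xi_*$ and $\rho\le\xi^{1/8}$.
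\begin{enumerate}
\item[(i)] If $\W\in\cU$, then $\pi(\xi,g)+\E\omega_0\lesssim\xi^{-3/2}$.
\item[(ii)] If $\xi\ge X(g)$, then $\E Q\gtrsim\xi^{-3/2}$ and
$\E\Gamma\gtrsim\xi^{-7/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula for $\varrho$ gives
$\PU(1+\tau_1\le y\mid\bx)\asymp\min\{1,y\}^\alpha$ for $y\ge0$. Note that
$\alpha\ge4$.

(i) If $\xi\le X(g)$ then $\pi\le\xi^{-3/2}$. Otherwise compare $\xi$ with $X(g)$.
Since $|\partial_\xi\chi|\le2/\xi$, Minkowski's inequality gives
$\pi^{1/\alpha}\le X(g)^{-3/(2\alpha)}+C\xi^{-7/8}$, so $\pi\lesssim\xi^{-3/2}$.
Let $T$ be an independent standard exponential variable. By \eqref{eq:scores},
\[
\E\omega_0=\PP(s_1-s_0\le T)
\le\PP\Big(1+\tau_1\le2+\frac{g(\bx)+4\rho+T}\xi\Big)
\lesssim\pi+(\rho/\xi)^\alpha\lesssim\xi^{-3/2}.
\]

(ii) Let $\chi'=(\chi-4\rho/\xi)_+$. We have
$\pi^{1/\alpha}\ge\xi^{-3/(2\alpha)}\ge8\rho/\xi$, so
$\EU\chi'^\alpha\gtrsim\xi^{-3/2}$. On the event $1+\tau_1<\chi'/2$,
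\eqref{eq:scores} gives $s_0-s_j\ge\xi\chi'/2$ for all $j\ge1$. There
$Q\ge1/(N+1)$ and $\Gamma\ge\xi\chi'/2$. Hence $\E Q\gtrsim\xi^{-3/2}$, and by
Jensen's inequality
$\E\Gamma\gtrsim\xi\,\EU\chi'^{\alpha+1}\gtrsim\xi\cdot\xi^{-15/8}$.
\end{proof}

Let $\kappa$ be the value that $r_2$ would take if only tokens $1$ and $2$ were
present. It is zero if $c_1=c_2$. Otherwise, with $\sig(m)=1/(1+e^{-m})$,
\begin{equation}\label{eq:kappa}
\kappa=\sig(-m)\ \text{ in (A)},\qquad
\kappa=-\frac{d}{dm}\,\psi_{c_1}\big(\sig(m)\bu_{c_1}+\sig(-m)\bu_{c_2}\big)
\ \text{ in (B)}.
\end{equation}
Both expressions are continuous, strictly positive, and at most
$C\min\{1,e^{-m}\}$. In (B), positivity follows from admissibility.

\begin{lemma}[Increment bounds]\label{lem:drift}
There are $\lambda,\varepsilon_2>0$ such that, if $\W^t\in\cU$, then
\begin{enumerate}
\item[(i)] $1/\xi_t\lesssim L(\W^t)\lesssim\rho_t/\xi_t$;
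\item[(ii)] $\E_t\,e^{-\bar D_t}\le\exp(-\varepsilon_2\xi_t^{-2})$;
\item[(iii)] $V=e^{\lambda\norm\bE}+e^{\xi-X(g)}$ satisfies
$\E_tV_{t+1}\le V_t+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge2$ put $\omega_j=e^{-\xi\Delta_j/\rho}$. Since
$\min\{1,e^y\}\le e^{y/\rho}$, \eqref{eq:scores} shows that
$q_j,q_j^+,|r_j|\lesssim\omega_j$ for all $j\ne1$. By \eqref{eq:gaps},
\begin{equation}\label{eq:omega}
\E\omega_2^{1/2}\lesssim\frac\rho\xi,\qquad
\E\omega_3^{1/2}\lesssim\frac{\rho^2}{\xi^2},\qquad\text{and also}\qquad
\Delta_j\,\omega_j^{1/6}\lesssim\frac\rho\xi\quad(j\ge2).
\end{equation}
Deleting all tokens except $1$ and $2$ changes $(q,q^+)$ by
$O(\omega_3+\omega_0)$, and $r_2$ is Lipschitz in $(q,q^+)$. Therefore
\begin{equation}\label{eq:two}
|r_2-\kappa|\lesssim\min\{\omega_2,\ \omega_3+\omega_0\}.
\end{equation}

(i) By \eqref{eq:p}, \eqref{eq:omega} and Lemma~\ref{lem:gate}(i),
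$L\lesssim\E(\omega_2+\omega_0)\lesssim\rho/\xi$. The event
$F_1=F\cap\{1\le m\le2\}$ has probability $\gtrsim1/\xi$ by
Lemma~\ref{lem:ties}, and $p\le\sig(2)$ on it. This gives the lower bound.

(ii) On $F_1$ we have $\kappa\gtrsim1$ and $\xi\Delta_2=m-\zeta\ge1$. So
$\E[\kappa\Delta_2]\gtrsim\xi^{-2}$. By \eqref{eq:omega}, \eqref{eq:two} and
$\min\{\omega_2,\omega_0\}\le\omega_2^{1/6}\omega_0^{5/6}$,
\[
\E|D-\kappa\Delta_2|\lesssim\frac\rho\xi\,\E\big[\omega_0^{5/6}+\omega_3^{1/2}\big]
\lesssim\xi^{-7/8}\big(\xi^{-5/4}+\xi^{-7/4}\big)=o(\xi^{-2}).
\]
Thus $\E D\gtrsim\xi^{-2}$. Moreover $|D|\lesssim(\rho/\xi)\,\omega_2^{1/2}$, so
$|D|\le1$, $\E|D|\lesssim\xi^{-7/4}$ and $\E D^2\lesssim\xi^{-21/8}$. Now apply
$e^{-y}\le1-y+y^2$ with $y=\bar D$.

(iii) Let $\beta=\rho$ in (A) and $\beta=1$ in (B). Then
$\E\norm\bG^2\lesssim\beta/\xi$. In (A) this follows from
$\norm\bG\lesssim\omega_2+\omega_0$, and in (B) from Lemma~\ref{lem:norm}. By
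\eqref{eq:two},
\[
\E\ip\bG\bE=\E[\kappa\zeta_-]-\E[\kappa\zeta_+]+O\big(\norm\bE\,\xi^{-3/2}\big).
\]
Since $\kappa\lesssim e^{-\xi\Delta_2-\zeta}$, we have
$\E[\kappa\zeta_+]\lesssim\E e^{-\xi\Delta_2}\lesssim1/\xi$. Apply
Lemma~\ref{lem:ties}(ii) with $I=[-\varepsilon_0\norm\bE,2]$ in (A) and $I=[1,2]$
in (B). As $\kappa\gtrsim1$ on $F\cap\{m\in I\}$, we get
$\E[\kappa\zeta_-]\gtrsim\beta\norm\bE/\xi$. Hence
$\E\ip\bG\bE\gtrsim\beta\norm\bE/\xi$ once $\norm\bE\ge C$.

The map $\W\mapsto\bE$ is an orthogonal projection, and $\Pi$ does not increase
$\norm\bE$. So
\[
\norm{\bE_{t+1}}-\norm{\bE_t}\le
\gamma\coloneqq\frac{-2\eta\ip{\bar\bG}{\bE_t}+\eta^2\norm{\bar\bG}^2}{2\norm{\bE_t}} .
\]
If $\norm{\bE_t}$ exceeds a large constant, then $|\gamma|\le C$,
$-\E_t\gamma\gtrsim\beta/\xi$ and $\E_t\gamma^2\lesssim\beta/\xi$. Thus
$\E_te^{\lambda\gamma}\le1$ for a small constant $\lambda$. Otherwise
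$e^{\lambda\norm{\bE_{t+1}}}\le C$.

The second term of $V$ vanishes in (B). In (A), recall that $X(g_t)$ is
nondecreasing. If $\xi_t<X(g_t)$, the term is at most $C$ after the step. If
$\xi_t\ge X(g_t)$, then \eqref{eq:xi} gives
$\E_te^{\xi_{t+1}-\xi_t}\le1+C\,\E|D|-C^{-1}\E Q$. This is at most $1$, because
$\E|D|\lesssim\xi^{-7/4}$ and $\E Q\gtrsim\xi^{-3/2}$ by
Lemma~\ref{lem:gate}(ii).
\end{proof}

\subsection{Growth Rates}

For a large constant $C_2$, let $\mathcal E$ be the event that $\W^t\in\cU$ for
all large $t$ and
\[
\frac1{C_2}\le\liminf_t\frac{\xi_t}{t^{1/3}},\qquad
\limsup_t\frac{\xi_t}{t^{1/3}}\le C_2,\qquad
\limsup_t\frac{\norm{\bE_t}}{\log t}\le C_2 .
\]
This event is invariant under time shifts. By Lemma~\ref{lem:drift}(i) it implies
the conclusion of Theorem~\ref{thm:main}.

\begin{lemma}[Capture]\label{lem:capture}
For every $R_1$ there is $\Xi$ such that $\PP(\mathcal E)\ge1/2$ whenever
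$\norm{\bE_0}\le R_1$, $\Xi\le\xi_0\le X(g_0)$ and $g_0\le\sqrt{\xi_0}$ on the
sphere.
\end{lemma}

\begin{proof}
For large $\Xi$ we have $\W^0\in\cU$ and $V_0\le\xi_0$. Let $\nu$ be the first
exit time from $\cU$. By Lemma~\ref{lem:drift}, $\E V_{t\wedge\nu}\le\xi_0+Ct$,
and for each $k$ the process
$\exp\sum_{k\le u<t\wedge\nu}(\varepsilon_2\xi_u^{-2}-\bar D_u)$ is a
supermartingale in $t\ge k$. Apply Markov's inequality for each $t$ and the
maximal inequality for each $k$. With probability at least $1-C/\xi_0\ge1/2$, all
finite $k\le t\le\nu$ satisfy
\begin{equation}\label{eq:good}
V_t\le(t+\xi_0)^3,\qquad
\sum_{k\le u<t}\bar D_u\ge\varepsilon_2\sum_{k\le u<t}\xi_u^{-2}-2\log(k+\xi_0).
\end{equation}
Work on this event. Fix a finite $t\le\nu$ and let $Y=\max_{u\le t}\xi_u$.

\emph{Step 1: a budget for self-attention.} Call $\eta q_0/B$ the \emph{cost} of a
training prompt. By \eqref{eq:xi}, its term $Q$ lowers $\xi$ by at most $2/d$
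times its cost. All costs vanish in (B). In (A), let $S$ be a subset of the sphere
on which $1+\ip{\bx}{\bx'}\ge\theta\ge1$, and let $y\ge0$. The prompts used at
times $u<t$ whose queries satisfy $\bx\in S$ and $g_u(\bx)\ge-y$ have total cost
at most
\begin{equation}\label{eq:budget}
(y+\sqrt Y)/\theta+\eta .
\end{equation}
To see this, take the last such query. The value of $g$ there started at or below
$\sqrt Y$ and is still at least $-y$. By \eqref{eq:g}, each such prompt in an
earlier batch lowered it by at least $\theta$ times its cost. The last batch
costs at most $\eta$. We will also use that, by \eqref{eq:scores}, every prompt
at a time $u<t$ has
\begin{equation}\label{eq:q0}
q_0\le\exp\big(g_u(\bx)+2\xi_u+4Y^{1/8}\big).
\end{equation}

\emph{Step 2: $t\lesssim Y^3$.} Apply \eqref{eq:budget} to each orthant, with
$\theta=1$ and $y=3Y+\log(t+1)$. The remaining prompts have $q_0\le1/(t+1)$ by
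\eqref{eq:q0}. So the total cost before time $t$ is $O(Y+\log(t+1))$. Summing
\eqref{eq:xi} and using \eqref{eq:good} with $k=0$ gives
$t/Y^2\lesssim Y+\log(t+1)$. This implies $t\lesssim Y^3$.

\emph{Step 3: $\xi_t\ge Y/25$.} Suppose $\xi_t\le Y/4$, and pick $k_0<t$ with
$\xi_{k_0}=Y$. Let $k>k_0$ be the first time such that $\xi_u\le Y/4$ for all
$u\in[k,t]$. Then $\xi_k\ge Y/4-C$. We bound the cost incurred during $[k,t)$ in
(A). The set $S=\{g_{k_0}\ge-Y\}$ is a spherical cap, possibly empty. Its measure
is at most $\pi(Y,g_{k_0})\lesssim Y^{-3/2}$ by Lemma~\ref{lem:gate}(i), so we
may take $\theta=3/2$ for it. As $g_u\le g_{k_0}$, every query in $[k,t)$ with
$g_u(\bx)\ge-0.6Y$ lies in $S$. By \eqref{eq:budget} these prompts cost at most
$0.4Y+o(Y)$. The others have $q_0\le\exp(-0.1Y+4Y^{1/8})$ by \eqref{eq:q0}, so
by Step~2 they cost $o(1)$. Since $d\ge4$, \eqref{eq:xi} and \eqref{eq:good}
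give, in both regimes and for large $\Xi$,
\[
\xi_t\ge\frac Y4-C\log Y-\frac12\big(0.4Y+o(Y)\big)\ge\frac Y{25}.
\]

\emph{Step 4: conclusion.} By \eqref{eq:good} and Step~2, both $\rho_t$ and
$\xi_t-X(g_t)$ are at most $C\log(t+\xi_0)\lesssim\log Y$. With Step~3 this shows
that $\W^t\in\cU$ when $\Xi$ is large. Hence $\nu=\infty$, and for all $t$ we have
$\xi_t\gtrsim(t+1)^{1/3}$ and $\norm{\bE_t}\lesssim\log(t+\xi_0)$.

It remains to bound $\xi_t$ from above. Since $0\le a\le N^2$ and $e^y\le1+2y$ on
$[0,1]$, the process $\exp\big(N^{-2}\sum_{u<t}(\bar a_u-2\E_u\bar a_u)\big)$ is a
supermartingale, so it is almost surely bounded. Lemma~\ref{lem:norm} now gives
\[
\xi_t^2\le\norm{\W^t}^2\le O(1)+C\sum_{u<t}\xi_u^{-1}\le O(1)+Ct^{2/3},
\]
where the $O(1)$ term is random. The constants in these rates do not depend on
$R_1$ or $\W^0$, and they determine $C_2$.
\end{proof}

\subsection{Return to the Tube}\label{app:return}

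For a bounded loss, a confident mistake has almost no gradient. The next lemma
shows that strict convexity still produces an inward drift. Let
$\Phi(\bx)=\EU[f\,\ip\bG\W\mid\bx]$, so that $\E\ip\bG\W=\EU\Phi$.

\begin{lemma}[Misaligned weights shrink]\label{lem:jensen}
In (B) there is $\varepsilon_3>0$, depending only on $N,d,K,f$ and the loss, with
the following property. For every $M$ there is $R_0\ge1$ such that
$\Phi(\bx)\ge\varepsilon_3\mu(\bx)$ whenever the label block has norm at most $M$
and $\dist(\bv(\bx),\R_+\bx)\ge R_0$.
\end{lemma}

\begin{proof}
Take any sequence of triples $(\bx,\bv,\bb)$ with $\bb$ bounded and
$\dist(\bv,\R_+\bx)\to\infty$, and put $v=\norm\bv$. It suffices to show that
$\liminf v\Phi\ge2\varepsilon_3$, with $\varepsilon_3$ independent of the
sequence. Let $\vartheta$ be the angle between $\bv$ and $\bx$. By passing to
subsequences, we may assume that either $v\sin\vartheta\to\infty$ or
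$\bv/v+\bx\to0$.

Use the original numbering, and write
$\bx_l=y_l\,\bv/v+(1-y_l^2)^{1/2}\bz_l$ with $\bz_l\perp\bv$. The $y_l$ are
independent with density $\varrho$, and $s_l=vy_l+\ip{\bu_{c_l}}{\bb}$. Suppose
$i<j$ carry the two highest scores. In this proof put $m=s_i-s_j$ and
\[
\Psi(y)=\psi_{c_{i^*}}\big(y\bu_{c_i}+(1-y)\bu_{c_j}\big),\qquad
\varphi(m)=\Psi(\sig(m)).
\]
Let $\Delta$ be the gap between the highest and third highest scores. Deleting
the other tokens changes each $r_l$ by $O(e^{-\Delta})$. The formula in the proof
of Lemma~\ref{lem:norm}(ii) therefore gives
$\ip\bG\W=m\varphi'(m)+O(e^{-\Delta/2})$. As in \eqref{eq:gaps}, the error has
expectation $O(v^{-2})$.

For each pair change variables from $y_i$ to $m$, by
$y_i=y_j+(m-\ip{\bu_{c_i}-\bu_{c_j}}{\bb})/v$. This gives
\begin{equation}\label{eq:cov}
v\Phi=\sum_{i<j}\int_\R\E'\big[\varrho(y_i)\,f\,
\ind\{i,j\text{ score highest}\}\,m\varphi'(m)\big]\,dm+o(1),
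\end{equation}
where $\E'$ averages under $\PU$ over all context variables other than $y_i$. The
integrand is at most $C|m|e^{-|m|}$ in absolute value.

Fix $m$. We claim that the expectation changes by $o(1)$ if we set $y_i=y_j$ in
$\varrho$, in $f$ and in the definition of $i^*$, and replace the indicator by
$\ind\{y_l<y_j\text{ for all }l\ne i,j\}$. For $\varrho$ and $f$ this is uniform
continuity. The two indicators differ only if $|y_l-y_j|=O(1/v)$ for some
$l\ne i,j$. For $i^*$, discard the event $|y_j|>1-\epsilon$, whose probability
tends to zero with $\epsilon$. Then $\bx_i$ moves by $O(1/v)$. So $i^*$ changes
only if, after the move, $|\tau_i-\tau_l|=O(1/v)$, where $l$ is the nearest
example other than $i$. There are three cases.
\begin{itemize}
\item If $l\ne j$, this has probability $O(1/v)$ by independence.
\item Suppose $l=j$ and $v\sin\vartheta\to\infty$. Then
$\tau_i-\tau_j=(1-y_j^2)^{1/2}\ip{\bx}{\bz_i-\bz_j}$ is $\sin\vartheta$ times a
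variable with a fixed atomless law. The probability tends to zero.
\item Suppose $l=j$ and $\bv/v+\bx\to0$. Take a third example $k$, which exists as
$N\ge3$. From $\tau_j\ge\tau_k$ we get $y_j\le y_k+o(1)$, while either indicator
forces $y_k\le y_j+o(1)$. Again the probability tends to zero.
\end{itemize}
This proves the claim. By dominated convergence the replacements change
\eqref{eq:cov} by $o(1)$. After them $\Psi$ no longer depends on $m$, and the only
factor that does is $m\varphi'(m)$. Its integral is
\[
\int_\R m\varphi'(m)\,dm
=\int_0^\infty m\,\sig'(m)\,\big[\Psi'(\sig(m))-\Psi'(\sig(-m))\big]\,dm .
\]
This is zero if $c_i=c_j$. If $c_i\ne c_j$, it is positive by strict convexity,
whichever class is correct. Let $I_0>0$ be its minimum over these finitely many
cases. Keeping one pair,
\[
\liminf v\Phi\ge I_0\,(\min f)\,
\E'\big[\varrho(y_2)\,\ind\{c_1\ne c_2,\ y_l<y_2\text{ for all }l\ge3\}\big]
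\eqqcolon2\varepsilon_3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:return}]
We first show that, for large $R$, $\norm\W^2$ has negative drift outside $\cT$.

\emph{Regime (A).} On $F$ we have $\Gamma\ge(\varepsilon_0\norm\bE-\xi\Delta_2)_+$.
Lemma~\ref{lem:ties}(i) and \eqref{eq:gaps} give $\E[\Delta_2\ind_F]\gtrsim1$ and
then
\[
\E\Gamma\gtrsim\norm\bE+\xi_-\quad\text{if }\xi\le3\norm\bE,\qquad
\E\Gamma\gtrsim\norm\bE^2/\xi\quad\text{if }\xi>3\norm\bE .
\]
By Lemma~\ref{lem:norm}(i), $\E a\lesssim1$ in the first case and
$\E a\lesssim1/\xi$ in the second. So the inequality $\eta\,\E\Gamma\le2C_1\E a$
forces $\norm\bE+\xi_-\le C$. By Lemma~\ref{lem:gate}(ii) it also excludes
$\xi\ge\max\{R,X(g)\}$ for large $R$. Outside $\cT$ the inequality therefore
fails, and Lemma~\ref{lem:norm}(iii) bounds the drift by $-C_1\E a$.

\emph{Regime (B).} After one step the label block has norm at most $M$. Let
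$S=\{\bx:\dist(\bv(\bx),\R_+\bx)\le R_0\}$. Off $S$ we have
$\Phi\ge\varepsilon_3\mu$ by Lemma~\ref{lem:jensen}. On $S$ we have
$|\Phi|\lesssim\mu$ by Lemma~\ref{lem:norm}. Outside $\cT$ we have
$\norm\bE+\xi_->R$. For large $R$, Lemma~\ref{lem:aligned} then gives
$\E\ip\bG\W\ge\frac12\varepsilon_3\EU\mu$. Also $\E\norm\bG^2\le C_3\EU\mu$ by
Lemma~\ref{lem:norm}, with $C_3$ independent of $\eta$, $B$ and $M$. Set
$\eta_0=\varepsilon_3/(2C_3)$. Then the drift is at most
$-\frac12\eta\varepsilon_3\EU\mu$.

In both regimes $\norm{\W^t}^2$, stopped on hitting $\cT$, is a nonnegative
supermartingale. So it is almost surely bounded, and its drifts are almost surely
summable. But $\E a$ and $\EU\mu$ are bounded away from zero on bounded sets of
$\W$. Hence $\cT$ is hit almost surely. Restarting at each deterministic time
gives infinitely many visits.
\end{proof}

\subsection{Steering and the Zero--One Law}

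\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Call a prompt \emph{simple} if examples $2,\dots,N$ coincide, $c_2\ne c_1$ and
$\tau_2<\tau_1$. Its gradient is $-\kappa\mathbf A$, where
$\mathbf A=(\bh_1-\bh_2)\bh_0^\top$ and $\kappa$ is \eqref{eq:kappa} evaluated at
$m-\log(N-1)$. Let $C_4$ be a constant upper bound for
$\eta\kappa\norm{\mathbf A}^2$.

Fix a target $\Lambda\bJ$. Suppose some simple prompt has
$\ip{\mathbf A}{\Lambda\bJ-\bT}>C_4$, and take a step on $B$ copies of it. The map
$\Pi$ is nonexpansive and fixes $\Lambda\bJ$. So
$\norm{\bT-\Lambda\bJ}^2$ decreases by at least $\eta\kappa C_4$. Repeat this while
possible. The iterates stay bounded, so $\kappa$ stays bounded below, and the
procedure stops. At that point $\ip{\mathbf A}{\Lambda\bJ-\bT}\le C_4$ for all
simple prompts, and by continuity for all ties. A tie has $\ip{\mathbf A}\bJ=0$,
so the tie from Lemma~\ref{lem:ties} gives $2\varepsilon_0\norm\bE\le C_4$. The
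prompt with $\bx_1=\bx$ and $\bx_2=-\bx$ gives
$2(\Lambda-\xi)\le C_4+4\norm\bE$. With $R'=1+C_4/(2\varepsilon_0)$ and $\Lambda$
large, we have reached the open set $\{\norm\bE<R',\ \xi>\Xi\}$.

Simple prompts have a unique nearest neighbor. The endpoint is therefore
continuous in the starting point and in the prompts used. Every neighborhood of
these prompts has positive probability. So some $n$ and $\delta$ work on a
neighborhood of each starting point, and finitely many such neighborhoods cover
$\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h(\W)$ be the probability of $\mathcal E$ when training starts at $\W$. By
shift invariance and L\'evy's law, $h(\W^t)\to\ind_{\mathcal E}$. It suffices to
show that $\limsup_th(\W^t)>0$ almost surely.

Let $M_0=\max_\bx g_0(\bx)_+$, so that $g_t\le M_0$ for all $t$. Take
$\Xi\ge\max\{R,M_0^2\}$ large enough for Lemma~\ref{lem:capture} with
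$R_1=\max\{R,R'+1\}$. At a visit to $\cT$ with $\xi>\Xi$, that lemma gives
$h\ge1/2$. By Lemma~\ref{lem:return}, it remains to treat paths on which $\bT_t$
lies in $\mathcal K=\{\norm\bE\le R,\ -R\le\xi\le\Xi\}$ infinitely often. Take
$n,\delta$ from Lemma~\ref{lem:steer} for $\mathcal K$ and $\Xi+1$. In (B) we get
$h\ge\delta/2$ at these visits, which finishes the proof.

In (A), we first note that $\W_{33}^t\to-\infty$ on such a path. This entry drops
by $\eta\bar q_0$ at each step, while $\W_{31}^t$ moves by at most $\eta\bar q_0$.
If the drops were summable, $\W^t$ would be bounded along the visits to
$\mathcal K$. Then $q_0$ would be bounded below at these visits, a contradiction.
Since $g_t\le M_0$, Lemma~\ref{lem:affine} now gives, for each $y\ge0$,
\[
\PU(g_t\ge-y)\le\PU(|g_t|\le y+M_0)\to0 .
\]
In particular $\pi(\xi,g_t)\to0$ for each $\xi$, so $X(g_t)\to\infty$.

Start from a late visit to $\mathcal K$, and run the true and the masked
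iterations on the same prompts for $n$ steps. During these steps $\bT$ stays in a
fixed bounded set and $g$ does not increase. So all the values of $q_0$ tend to
zero in conditional probability as the visit gets later. At a common $\bT$ the
two updates differ by $O(\bar q_0)$, and the masked update is uniformly
Lipschitz. Hence, at all sufficiently late visits, the two copies of $\bT$ stay
within distance $1$ with probability at least $1-\delta/2$. With probability at
least $\delta/2$, the true iterates thus reach a point with $\norm\bE\le R'+1$ and
$\Xi\le\xi\le X(g)$. Lemma~\ref{lem:capture} gives $h\ge\delta/4$ at these
visits.
\end{proof}

\section{Argmax Classification and Population Gradient Descent}

\begin{proof}[Proof of Corollary~\ref{cor:argmax}]
On $A_\delta$, each example with $c_j\ne c_{i^*}$ has $\Delta_j\ge\delta/2$. By
\eqref{eq:scores}, $s_j-s_{i^*}\le-\xi_t\delta/2+4\norm{\bE_t}$. For
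$\delta=\delta_t$ and large $C$, Theorem~\ref{thm:main} makes this at most
$-\log N'$. The wrong classes then have total attention less than $q_{i^*}$. The
argmax head selects the class with the most attention, so it is correct. The last
claim follows from \eqref{eq:gaps}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
We choose a law under which the farthest example usually has the correct label.
For an admissible loss, subtract $\psi_c(\bu_c)$ from $\psi_c$, so that
$\phi\ge0$. Let $A$ be the closed set of prompts in which a nearest and a farthest
example share a label, and let $P_A=\PU(\,\cdot\mid A)$.

Consider any $\W$ with $\xi=0$, and its tie from Lemma~\ref{lem:ties}. With
$\PU$-probability $\gtrsim1$, we have $\norm{\bx-\bx^\circ}\le\varepsilon_1$, the
nearest and farthest examples have type $(\by,c)$, and all others have type
$(\by',c')$. Such prompts lie in $A$, and they have $p\le2/3$ by
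\eqref{eq:type}. By \eqref{eq:p}, there is $\varepsilon>0$ with
$\E_{P_A}\phi\ge4\varepsilon$ on the whole hyperplane $\{\xi=0\}$.

At $\W=-\Lambda\bJ$, attention concentrates on the farthest example as
$\Lambda\to\infty$. On $A$ the loss stays bounded and tends to zero almost surely.
Fix $\Lambda>0$ with $\E_{P_A}\phi(-\Lambda\bJ)<\varepsilon$. The densities
$f\propto\max\{\epsilon,1-\dist(Z,A)/\epsilon\}$ are positive and continuous. As
$\epsilon\to0$ they converge boundedly to the density of $P_A$, and they are
eventually at least half of it. For small $\epsilon$, then,
\[
\E\phi(\W)<2\varepsilon\le\inf_{\xi=0}\E\phi
\qquad\text{for all }\W\text{ near }-\Lambda\bJ .
\]
The gradient of $\E\phi$ is Lipschitz. So for small $\eta$ the objective does not
exceed its current value anywhere on the segment of a gradient step, projected or
not. The iterates cannot cross $\{\xi=0\}$, and $\xi_t<0$ for all $t$. For
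$\xi<0$ we have $m\le0$ on $F$, and hence $p\le1/2$. Lemma~\ref{lem:ties}(i) and
\eqref{eq:p} give $L(\W^t)\gtrsim1$.
\end{proof}

\section{Auxiliary Sphere-Geometry Results}

Here $\bx$ is uniform on $\mathcal S^{d-1}$. Its two-dimensional projections have
density proportional to $(1-\norm\by^2)^{(d-4)/2}$ on the unit disc, which is
bounded because $d\ge4$.

\begin{lemma}[Affine coordinates]\label{lem:affine}
Let $\bn_1,\bn_2\in\R^{d+1}$ be orthonormal, and put $y_i=\ip{\bn_i}{[\bx;1]}$.
The density of $y_1$ on $[-\frac12,\frac12]$ is bounded, and it is jointly
continuous in its argument and $\bn_1$. The density of $(y_1,y_2)$ on the disc of
radius $\frac12$ is bounded. The bounds depend only on $d$.
\end{lemma}

\begin{proof}
Suppose a unit vector $[\bw;w_0]$ satisfies $|\ip\bw\bx+w_0|\le\frac12$ at some
point of the sphere. Then $1\le\norm\bw+|w_0|\le2\norm\bw+\frac12$, so
$\norm\bw\ge\frac14$. For $\bn_1=[\bw;w_0]$, the density
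$\norm\bw^{-1}\varrho((y-w_0)/\norm\bw)$ of $y_1$ thus vanishes on the interval
unless $\norm\bw\ge\frac14$. This gives the first claim. If $(y_1,y_2)$ takes a
value in the disc, the same bound applies to every unit combination of
$\bn_1,\bn_2$. So the linear part of $\bx\mapsto(y_1,y_2)$ has both singular
values at least $\frac14$, which gives the second claim.
\end{proof}

\begin{lemma}[Aligned queries carry little weight]\label{lem:aligned}
Fix $R_0$ and let $S=\{\bx:\dist(\bv(\bx),\R_+\bx)\le R_0\}$. Along any sequence of
weights with bounded label block and $\norm\bE+\xi_-\to\infty$,
\[
\EU[\mu\ind_S]\,/\,\EU\mu\to0 .
\]
\end{lemma}

\begin{proof}
We pass to subsequences freely. First, $\PU(S)\to0$. If $\bE$ is bounded, then
$\xi\to-\infty$ and $S$ is eventually empty. Otherwise $\bE/\norm\bE$ converges to
a nonzero matrix with zero label block. The component of $\bv(\bx)/\norm\bE$
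orthogonal to $\bx$ then converges to a polynomial map. By the proof of
Lemma~\ref{lem:ties}, this map is not identically zero on the sphere. So it is
nonzero almost everywhere, and $\PU(S)\to0$.

The singular value decomposition of $(\W_{11},\W_{13})$ gives
$\bv(\bx)=\sum_i\sigma_iy_i\mathbf f_i$, with $y_i=\ip{\bn_i}{[\bx;1]}$,
orthonormal families $(\bn_i)$ and $(\mathbf f_i)$, and
$\sigma_1\ge\sigma_2\ge\cdots$. Here $\sigma_1\to\infty$ and
$\norm\bv\le\sqrt2\sigma_1$, so $\sigma_1\EU\mu\gtrsim1$.

\emph{Case 1: $\sigma_2/\sigma_1$ is bounded below.} Then
$\sigma_1\mu=O\big((y_1^2+y_2^2)^{-1/2}\big)$, which is bounded in $L^{3/2}$ by
Lemma~\ref{lem:affine}. H\"older's inequality gives
$\sigma_1\EU[\mu\ind_S]\to0$.

\emph{Case 2: $\epsilon\coloneqq(1+\sigma_2)/\sigma_1\to0$.} Choose a unit vector
$\bz\perp\mathbf f_1$ with $[\bz;0]\perp\bn_1$, and put $y'=\ip\bz\bx$. On $S$,
\[
\big|\ip{\bv}{\mathbf f_1}\ip\bx\bz-\ip\bv\bz\ip{\bx}{\mathbf f_1}\big|\le2R_0 .
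\]
Since $\ip\bv{\mathbf f_1}=\sigma_1y_1$ and $|\ip\bv\bz|\le\sqrt2\sigma_2$, we get
$|y_1y'|\lesssim\epsilon$ on $S$. Also
$\sigma_1\mu\lesssim1/\max\{|y_1|,\epsilon|y_2|\}$ everywhere. Treating
$|y_1|\le\epsilon$ and $|y_1|>\epsilon$ separately, we obtain
\[
\sigma_1\mu\ind_S\lesssim k_\epsilon(y_1)\big(|y_2|^{-1/4}+|y'|^{-1/4}\big),
\qquad
k_\epsilon(y)=\frac1{|y|}\min\Big\{\frac{|y|}\epsilon,\frac\epsilon{|y|}\Big\}^{1/4}.
\]
The kernel $k_\epsilon$ has integral $16$ and concentrates at $0$ as
$\epsilon\to0$. By Lemma~\ref{lem:affine},
$\EU[k_\epsilon(y_1)|y_2|^{-1/2}]\lesssim1$: use the joint density where
$|y_1|,|y_2|\le\frac14$, and the marginal densities elsewhere. The same holds with
$y'$ in place of $y_2$. By the Cauchy--Schwarz inequality,
\[
\sigma_1\EU[\mu\ind_S]\lesssim\big(\EU k_\epsilon(y_1)\big)^{1/2}.
\]
We may assume that $\bn_1$ converges. Then $\EU k_\epsilon(y_1)\to16\varrho_0$,
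where $\varrho_0$ is the limiting density of $y_1$ at $0$. If $\varrho_0=0$, we are
done. If $\varrho_0>0$, then $\sigma_1\EU[\mu\ind_S]$ stays bounded, while
$\sigma_1\EU\mu\gtrsim\EU(|y_1|+\epsilon)^{-1}\to\infty$.
\end{proof}

\end{document}
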